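# How Much Can Be Learned about Informativeness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a history of actions reveals about the quality of the information behind it. Bayesian agents act in sequence. Each privately observes a uniformly distributed binary state, scaled by an unknown common degree of informativeness $\omega\ge 0$, plus smooth, symmetric, strictly log-concave noise. If the prior on positive $\omega$ has a density bounded above and away from zero near the origin, an outside observer learns whether $\omega=0$ if and only if signals are unbounded. Our other results assume unbounded signals and a regularity condition on the noise. If the prior on positive $\omega$ has such a density on a bounded interval that carries all its mass, the number of action switches is of order $1/\omega$. This count identifies $\omega$ up to a constant factor, and no use of the history achieves a vanishing relative error. If instead only one positive degree is possible, then as that degree tends to zero, the observer's final likelihood ratio under pure noise converges in law to twice an arcsine variable. With even prior odds, he then identifies the source with probability tending to $\frac12+\frac1{2\pi}$.

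## 1. Introduction

A consensus may rest on good information, on poor information, or on none. An analyst who watches traders, reviewers or adopters would like to know which. He sees only their choices, and each choice depends on the earlier ones.

Huang (2024) posed this problem in the sequential model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). In her model a common source either produces informative signals of a known kind or produces noise. An observer learns which when the noise has fatter tails than the informative signals, and fails when it has thinner tails. He also fails when all signals are Gaussian with the same variance and the uninformative mean lies between the informative ones. She leaves open what happens when informativeness comes in degrees, and asks whether action switches can separate weak sources from strong ones.

We answer these questions for signals of the form
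$$s_t=\omega\theta+\zeta_t .$$
Here $\theta=\pm1$ is the payoff-relevant state, with both values equally likely. The noise $\zeta_t$ is smooth, symmetric and strictly log-concave. The degree of informativeness $\omega\geq0$ is unknown to both the agents and the observer. All sources share the same noise, and with unbounded signals neither of Huang's tail conditions holds.

Our first result concerns *whether* the source is informative. Suppose that arbitrarily weak sources are possible, in the sense that the prior on positive $\omega$ has a density between two positive constants near zero. Then the observer learns whether $\omega=0$ if and only if signals are unbounded (Theorem 1). This is the condition that governs learning about the state in Smith and Sørensen (2000). In particular, for centered noise, an arbitrarily small change in the prior reverses Huang's negative result for equal-variance Gaussian signals.

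Our second result concerns *how* informative the source is. Suppose that the noise is also regular, a condition that includes unboundedness and holds for the Gaussian. Suppose too that the prior on positive $\omega$ is supported on $(0,b]$, with a density between two positive constants. Then the total number of switches is of order $1/\omega$. Moreover, the smallest error with which any test can separate $\omega$ from $\omega'\geq\omega$ is bounded above and below by powers of $\omega/\omega'$ (Theorem 2). Thus the infinite history reveals the order of magnitude of informativeness and no more, and counting switches is enough to recover it.

Our third result returns to Huang's two-source model, with $\omega\in\{0,\varepsilon\}$, and computes exactly how much is learned as $\varepsilon\to0$. Under pure noise, the observer's final likelihood ratio converges in distribution to twice an arcsine variable. The limit is the same for every regular noise distribution (Theorem 3). With even prior odds, he identifies the source with probability tending to $\frac12+\frac1{2\pi}\approx0.659$. For a Gaussian source whose strength tends to infinity, this probability tends to $\frac12$ (Proposition 1). An almost worthless source is therefore easier to tell from noise than an almost perfect one.

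### Related Literature

The closest paper is Huang (2024). We use her notion of learning, her observation that agents with a uniform prior may condition on the source being informative, and her link between learning and perpetual disagreement. Her analysis follows a one-dimensional public belief. With uncertain degrees of informativeness, behavior depends on an entire posterior distribution, so different methods are needed.

Hann-Caruthers, Martynov and Tamuz (2018, Proposition 7) show that the number of switches has an exponential tail for a known informative source, with constants that depend on the source. They and Rosenberg and Vieille (2019) study how quickly the state is learned. Theorem 2 determines how the number of switches scales with the strength of a source that the agents themselves do not know.

Arieli and Mueller-Frank (2021), Kartik, Lee, Liu and Rappoport (2024) and Chen (2026) ask whether agents eventually act correctly when there are many states. Chen also gives an example in which actions reveal a payoff-irrelevant part of the state. We measure how much is revealed about one such part, the quality of the signals.

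## 2. Model

Nature draws $\theta\in\{-1,+1\}$ uniformly and, independently, a degree of informativeness $\omega\ge0$. The source is *informative* if $\omega>0$, which has probability $\gamma\in(0,1)$. Conditional on this event, let $\nu$ be the law of $\omega$ and $\rho$ the law of $m=\omega\theta$.

Agent $t=1,2,\dots$ observes the history $H_t=(a_1,\dots,a_{t-1})$ and the signal $s_t=m+\zeta_t$. She chooses $a_t\in\{-1,+1\}$, and earns one if $a_t=\theta$ and zero otherwise.

### Information Structure

The $\zeta_t$ are i.i.d. and independent of $(\omega,\theta)$, with distribution function $F$ and density $f=e^{-\psi}$. Throughout, $\psi:\mathbb R\to\mathbb R$ is even and twice continuously differentiable, and $\psi''>0$.

For a given $\omega>0$, the private log-likelihood ratio is $\psi(s+\omega)-\psi(s-\omega)$. Signals are therefore *unbounded* exactly when $\psi'$ is unbounded. We call the noise *regular* if $\psi'$ is unbounded and, for some constant $C$,
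$$\psi''(x+u)\le C\psi''(x)\qquad\text{for all }x\in\mathbb R,\ |u|\le1 .$$

**Example 1.** Gaussian noise is regular. So is noise with density proportional to $e^{-\cosh x}$, or to $\exp(-(1+x^2)^{k/2})$ for any $k>1$. Logistic noise gives bounded signals.

### Agents' Behavior

Holding equilibrium strategies fixed, let $\mathbb P_m$ be the law of play when signals have mean $m$. Write $\mathbb P_I=\int\mathbb P_m\,\rho(dm)$ and $\mathbb P[\,\cdot\mid\omega]=\frac12(\mathbb P_\omega+\mathbb P_{-\omega})$. The likelihood of $m$ relative to pure noise is
$$L_t(m)=\mathbb P_m[H_t]/\mathbb P_0[H_t].$$

Both actions earn $1/2$ when $\omega=0$, so each agent maximizes her payoff under $\mathbb P_I$. She chooses $+1$ when
$$\int\operatorname{sgn}(m)L_t(m)\frac{f(s_t-m)}{f(s_t)}\,\rho(dm)>0.$$
This integral is strictly increasing in $s_t$. Hence the equilibrium is unique up to null events, and agent $t$ chooses $+1$ when $s_t>-x_t$, for some $x_t$ determined by $H_t$. With unbounded signals $x_t$ is finite, and
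$$\mathbb P_m[a_t=a\mid H_t]=F\big(a(x_t+m)\big),\tag{1}$$
$$\int\operatorname{sgn}(m)\,L_t(m)f(x_t+m)\,\rho(dm)=0.\tag{2}$$

### The Observer

An outside observer sees only actions and holds the belief $q_t=\mathbb P[\omega>0\mid H_t]$. Following Huang (2024), *asymptotic learning of informativeness* holds if $q_t\to\mathbb 1(\omega>0)$ almost surely. His likelihood ratio is
$$\Lambda_t=\int L_t\,d\rho=\frac{1-\gamma}{\gamma}\cdot\frac{q_t}{1-q_t},$$
and $\Lambda_\infty\in[0,\infty]$ is its almost sure limit. Agent $t\ge2$ *switches* if $a_t\ne a_{t-1}$. The total number of switches is $S$.

## 3. Main Results

### 3.1. A Benchmark

If signals were public, their average would converge to $m$, and the observer would learn $\omega$ exactly. Every limit on learning below is therefore caused by the passage from signals to actions.

### 3.2. Whether the Source Is Informative

**Theorem 1.** *Suppose that, on some interval $(0,b]$, the prior $\nu$ has a density bounded between two positive constants. Then asymptotic learning of informativeness holds if and only if signals are unbounded. In that case, almost surely, $S=\infty$ if and only if $\omega=0$.*

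The prior is unrestricted above $b$, and the mass of $(0,b]$ may be arbitrarily small. For example, with Gaussian noise and $\nu$ concentrated at $1$, learning fails (Huang, 2024, Proposition 2). Mixing $\nu$ with any positive weight on the uniform distribution on $(0,1/2]$ restores it.

### 3.3. How Informative the Source Is

For two degrees $\omega$ and $\omega'$, let
$$e(\omega,\omega')=\inf_E\big(\mathbb P[E\mid\omega]+\mathbb P[E^c\mid\omega']\big),$$
where $E$ ranges over measurable sets of infinite action sequences. This is the smallest sum of error probabilities of any test between the two sources. It equals $0$ if they can be separated perfectly and $1$ if they induce the same behavior.

**Theorem 2.** *Suppose that the noise is regular, and that $\nu$ is supported on $(0,b]$ with a density bounded between two positive constants. There are constants $c,C>0$, depending only on $f$ and $\nu$, such that the following hold for all $0<\omega\le\omega'\le b$.*

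*(i) We have $c/\omega\le\mathbb E[S+1\mid\omega]\le C/\omega$, and for every $K\ge1$,*
$$\mathbb P\big[\,1/K<\omega(S+1)<K\ \big|\ \omega\big]\ge1-CK^{-c}.$$

*(ii) For every measurable set $E$ of infinite action sequences,*
$$\mathbb P[E\mid\omega']\le(\omega'/\omega)^{C}\,\mathbb P[E\mid\omega].$$

*(iii) Consequently,*
$$(\omega/\omega')^{C}\le e(\omega,\omega')\le C(\omega/\omega')^{c}.$$
*The upper bound is achieved by a test that compares $S$ with a threshold.*

By part (i), $1/(S+1)$ estimates $\omega$ within a constant factor with high probability, however weak the source is. Computing this estimate requires no knowledge of $f$ or $\nu$.

Parts (ii) and (iii) show that the timing of the switches cannot improve on this order of accuracy. A weak source produces many switches, but the evidence about $\log\omega$ does not accumulate. Along any sequence of pairs $\omega\le\omega'$, the error $e(\omega,\omega')$ tends to zero if and only if $\omega/\omega'\to0$. If $\omega/\omega'\to1$, the sources become indistinguishable.

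### 3.4. A Single Degree of Informativeness

We now let $\omega$ take only the values $0$ and $\varepsilon$.

**Theorem 3.** *Suppose that the noise is regular and that $\nu$ is concentrated at $\varepsilon$. As $\varepsilon\to0$, the variable $\Lambda_\infty/2$ converges in distribution to the law on $(0,1)$ with density*
$$\frac1{\pi\sqrt{u(1-u)}}\quad\text{under }\mathbb P_0,\qquad\qquad\frac2\pi\sqrt{\frac u{1-u}}\quad\text{under }\mathbb P_I .$$
*If $\gamma=1/2$, the observer's best guess about whether the source is informative is correct with probability tending to $\frac12+\frac1{2\pi}$.*

The regular distributions in Example 1 have tails ranging from nearly exponential to doubly exponential, and all give the same limit. In that limit, a history can provide arbitrarily strong evidence that the source is noise, but it can at most double the odds that the source is informative.

Strong sources behave differently.

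**Proposition 1.** *Suppose that the noise is standard Gaussian, $\nu$ is concentrated at $\varepsilon$, and $\gamma=1/2$. As $\varepsilon\to\infty$, the observer's best guess is correct with probability tending to $1/2$.*

The reason is that agents who expect a very strong source all copy the first action with high probability, whether or not their signals are informative.

## 4. Connections to Other Notions of Learning

Huang (2024) shows that doubt about the source can leave society unsure of the state even when it acts correctly. In the setting of Theorem 1, unbounded signals remove this doubt.

**Corollary 1.** *Under the assumption of Theorem 1, with unbounded signals, the following hold almost surely. If $\omega>0$, then $a_t\to\theta$ and $\mathbb P[\theta=1\mid H_t]\to\mathbb 1(\theta=1)$. If $\omega=0$, then $\mathbb P[\theta=1\mid H_t]\to1/2$.*

Theorem 3 measures the doubt that remains with a single degree of informativeness. When the source is informative, the belief conditional on $\omega>0$ converges to the truth (Smith and Sørensen, 2000). Society's final belief in the true state is therefore $(1+q_\infty)/2$. For $\gamma=1/2$, its limiting law as $\varepsilon\to0$ has support $[1/2,5/6]$, although all but finitely many agents act correctly.

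## 5. Analysis

This section states two basic facts about switches and then sketches the remaining arguments informally. Complete proofs are in the appendices.

### 5.1. Runs

Let $\tau_0=2$. For $n\ge1$, let $\tau_n$ be the agent who follows the $n$th switch, with $\tau_n=\infty$ if $S<n$. *Run $n$* consists of the agents $\tau_n\le t<\tau_{n+1}$, and its *direction* is $a_{\tau_n-1}$. All its members choose that action, except the last one if the run ends.

**Lemma 1.** *For every prior $\nu$ and every $n\ge0$,*
$$\mathbb P_I[S=n]\ \ge\ \mathbb E_I\big[(F(\omega)-\tfrac12)\,\mathbb 1(S\ge n)\big].$$
*Hence $\mathbb E_I[(F(\omega)-\frac12)(S+1)]\le1$, and $S<\infty$ almost surely under $\mathbb P_I$.*

**Lemma 2.** *Suppose that $\nu$ is as in Theorem 1 and that signals are unbounded. After any history, a run with direction $a$ ends $\mathbb P_m$-almost surely whenever $am\le0$.*

The intuition for Lemma 2 is as follows. If a run of $+1$ could last forever under pure noise, it would discredit slightly negative values of $m$ only slowly. A sufficiently low signal would then make those values more likely than all positive values together. Agents would therefore not adopt cutoffs extreme enough to sustain the run. Lemmas 1 and 2 give the positive part of Theorem 1.

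### 5.2. Proof Sketch of Theorem 2

The likelihood $L_t$ is log-concave, and after a switch it gives nearly equal weight to the two signs of $m$. Such a function is described, up to constants, by a single width. Let $d_n$ be the width after $n$ switches. Sources much stronger than $d_n$ have been ruled out, while sources much weaker than $d_n$ still look like noise.

We show that $d_n$ is of order $1/n$ under pure noise. The upper bound comes from Lemma 1, and the lower bound from an estimate of how far the cutoff can move during one run. Since $\mathbb P_m[S\ge n]=\mathbb E_0[L_{\tau_n}(m)]$, switching stops when $n$ is of order $1/|m|$.

### 5.3. Proof Sketch of Theorem 3

Put $U=L_t(\varepsilon)$ and $V=L_t(-\varepsilon)$. For small $\varepsilon$, the sum $\sqrt U+\sqrt V$ is nearly constant during a run. A switch moves both $U$ and $V$ to approximately $\sqrt{UV}$. Neither rule involves the noise distribution.

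The public belief thus drifts away from $1/2$ and returns by jumps, which is the structure of Azéma's martingale (Azéma, 1985; Émery, 1989). We need no results about that process. Instead, we find explicit functions of $(U,V)$ that are martingales for the limiting rules, and show that their total drift in the actual model tends to zero. This yields the fractional moments of $\Lambda_\infty$.

## 6. Discussion

**Non-uniform priors.** The uniform prior on $\theta$ makes agents indifferent when $\omega=0$. Huang (2024) shows that learning fails in her model without this indifference, and we do not claim Theorems 1 and 3 without it.

The proof of Theorem 2 uses only that agents optimize under $\mathbb P_I$ and that $\rho$ has a density on $[-b,b]$ between two positive constants. Hence, if agents are sure that $\omega>0$, Theorem 2 holds for every full-support prior on $\theta$. The law $\mathbb P[\,\cdot\mid\omega]$ is then the corresponding mixture, and the constants also depend on that prior.

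**Scope.** All our results concern a common additive noise distribution. They do not cover sources that also differ in the variance or shape of the noise. The exponents in Theorem 2(iii) are not matched, and Theorem 3 describes only the limit $\varepsilon\to0$.

## 7. Conclusion

With regular additive noise, what an observer learns about a source depends on which sources the agents consider possible. If their prior over positive degrees is comparable to a uniform distribution on $(0,b]$, he learns whether the source is informative, and he learns its strength up to a constant factor. If they consider only one weak informative source, he learns a limited amount, described in the limit by the arcsine law. It remains open whether $\omega S$ has a limiting distribution as $\omega\to0$ in the setting of Theorem 2.

## Appendix A. Whether the Source Is Informative

Let $h(x)=f(x)/F(-x)$ be the hazard rate, and put $\kappa=h-\psi'=(\log h)'$. Since $f(x)=\int_x^\infty\psi'f$, Tonelli's theorem gives
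$$\kappa(x)=\frac1{F(-x)}\int_x^\infty\psi''(y)F(-y)\,dy>0.\tag{A.1}$$
Thus $h>\psi'$, $h$ is increasing, and $F$ is log-concave.

Our hypotheses on $\rho$ are preserved when all signs are reversed. We use this to assume that a given action is $+1$.

**Proof of Lemma 1.** The argument combines the overturning principle of Smith and Sørensen (2000) with the familiar comparison of an agent with a simpler decision rule. Work under $\mathbb P_I$, conditional on a history $H_\tau$ with $\tau=\tau_n$ and $a_{\tau-1}=+1$. Let $E_t=\{a_\tau=\dots=a_t=+1\}$.

An agent chooses $-1$ only if her conditional expectation of $\theta$ is nonpositive. Hence $\mathbb E[\theta\mathbb 1_{E_t}]$ is nondecreasing in $t$, and
$$\mathbb P\Big[\bigcap_tE_t\Big]\ge\mathbb E[\theta\mathbb 1_{E_\tau}]=\tfrac12\mathbb E[\theta]+\tfrac12\mathbb E[\theta a_\tau].$$
The first term is nonnegative because agent $\tau-1$ chose $+1$ optimally. Agent $\tau$ could follow the sign of her signal, so $\mathbb E[\theta a_\tau]\ge\mathbb E[2F(\omega)-1]$.

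Averaging over histories proves the first inequality, and summing over $n$ proves the second. Since $F(\omega)>1/2$ for $\omega>0$, $S$ is almost surely finite. ∎

**Proof of Lemma 2.** Take $a=+1$. By (1), lowering $m$ makes continuation less likely, so it suffices to treat $m=0$.

Extend a history $H_\tau$ by $+1$ forever. Along this sequence put $W_t(m)=\mathbb P_m[H_t]$, and suppose that $W_t(0)\to w>0$. Then $\sum_{j\geq\tau}F(-x_j)<\infty$, so $x_t\to\infty$ and $h_t:=h(x_t)\to\infty$. Restrict attention to the infinitely many $t$ with $x_t=\max_{\tau\le j\le t}x_j\ge0$.

Fix $u>0$. By log-concavity of $F$, for $\tau\le j<t$,
$$F(-x_j+u/h_t)\le F(-x_j)\,e^{uh(x_j)/h_t}\le e^uF(-x_j).$$
Dominated convergence gives
$$\sum_{\tau\le j<t}\big[F(-x_j+u/h_t)-F(-x_j)\big]\to0.$$
Since also $W_\tau$ is continuous, $W_t(-u/h_t)\to w$.

Now fix $A>0$, and let $c>0$ be a lower bound on the density of $\rho$ near zero. For large $t$ we have $f(x_t-u/h_t)\ge f(x_t)$ for all $u\in[0,A]$. Therefore
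$$\int_{m<0}W_t(m)f(x_t+m)\,\rho(dm)\ge c\,\frac{f(x_t)}{h_t}\int_0^AW_t(-u/h_t)\,du=(cAw+o(1))F(-x_t).$$
On the other side,
$$\int_{m>0}W_t(m)f(x_t+m)\,\rho(dm)\le C\int_0^bf(x_t+m)\,dm+f(x_t+b)\le(C+1/b)F(-x_t),$$
where $C$ bounds the density of $\rho$ on $(0,b]$. By (2) the two integrals are equal. Thus $cAw\le C+1/b$ for every $A$, a contradiction. ∎

**Proof of Theorem 1.** With unbounded signals, Lemmas 1 and 2 give $\{\omega>0\}=\{S<\infty\}$ almost surely. Lévy's zero–one law yields $q_t\to\mathbb 1(\omega>0)$.

Suppose instead that $|\psi'|\le K$, so that $e^{-K|m|}\le f(s-m)/f(s)\le e^{K|m|}$. There are countably many eventually constant action sequences. By Lemma 1, one of them has positive probability under $\mathbb P_I$, and hence under some $\mathbb P_m$.

Under $\mathbb P_m$, the successive conditional probabilities of departing from this sequence are less than one and summable. The density bounds give both properties under $\mathbb P_0$. So the sequence also has positive probability under $\mathbb P_0$, and along it $q_t$ converges to a point of $(0,1)$. ∎

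**Proof of Corollary 1.** When $\omega>0$, some run lasts forever by Lemma 1, and its direction is $\theta$ by Lemma 2. Together with Theorem 1, this shows that the infinite history almost surely determines $\theta\mathbb 1(\omega>0)$. Therefore
$$\mathbb E[\theta\mid H_t]=\mathbb E[\theta\mathbb 1(\omega>0)\mid H_t]\to\theta\mathbb 1(\omega>0).\qquad∎$$

## Appendix B. Proof of Theorem 2

In this appendix, $c$ and $C$ denote positive constants that depend only on $f$ and $\rho$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

### Preliminaries

For $y\ge1$, regularity gives
$$\psi''(y)\le C\int_{y-1}^y\psi''\le C\psi'(y)\le Ch(y).$$
Substituting into (A.1) shows that $\kappa\le C$ on $[1,\infty)$. By continuity,
$$\kappa\text{ is bounded on every half-line }[x,\infty).\tag{B.1}$$

Put $\langle y\rangle=1+|\psi'(y)|$, $\lambda=f/F$ and $\chi=-(\log F)''$. Then $\chi=\lambda(\lambda+\psi')$ and $\chi(-x)=h(x)\kappa(x)$. Since $\psi''(y)\le C\langle y\rangle$, the function $\log\langle y\rangle$ is Lipschitz. Convexity gives $f(y+u)\le f(y)e^{-u\psi'(y)}$.

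These facts yield, for $y\ge-b$ and $|u|\le b$,
$$\psi''(y+u)\asymp\psi''(y)\le C\langle y\rangle,\qquad\lambda(y)\asymp f(y)\asymp\langle y\rangle F(-y),\tag{B.2}$$
$$\lambda(y+u)\le Cf(y)e^{-u\psi'(y)},\quad\chi(y+u)\le C\langle y\rangle f(y)e^{|u|\langle y\rangle},\quad\chi(-y-u)\le C\langle y\rangle.\tag{B.3}$$

Let $g$ be positive, differentiable and log-concave on $[-b,b]$, with $g(0)=1$. The function
$$Q_g(d)=-\log g(d)-\log g(-d)$$
is convex and nondecreasing on $[0,b]$, and vanishes at $0$. The *width* $w$ of $g$ is the largest $d\le b$ with $Q_g(d)\le1$. By convexity, $Q_g(d)\le d/w$ for $d\le w$. Call $g$ *balanced* if $\int\operatorname{sgn}(m)g(m)\,\rho(dm)=0$.

**Lemma 3.** *If $g$ is balanced with width $w$, then $|\log g(m)|\le C|m|/w$ for $|m|\le w$, and $g(m)\le Ce^{-c|m|/w}$ for $|m|\le b$. In particular, $|g'(0)|\le C/w$, and the integral of $|m|g(m)$ against $\rho$ over either half of $[-b,b]$ is $\asymp w^2$.*

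**Proof.** Balance gives $\int_0^bg\asymp\int_{-b}^0g$. Assume $\sigma=g'(0)\ge0$. The function $\sigma m-\log g(m)$ is convex and nonnegative, it vanishes at $0$, and its values at $\pm w$ sum to at most $1$. It is therefore at most $|m|/w$ on $[-w,w]$.

Thus $\int_0^bg\ge w/e$, while $\int_{-b}^0g\le1/\sigma$ if $\sigma>0$. Hence $\sigma\le C/w$, which proves the first bound.

If $w=b$, the second bound follows from the first. Otherwise $Q_g(w)=1$, so $\log g\le-1/2$ at one of $\pm w$. Beyond that point, concavity gives $g(m)\le e^{-|m|/(2w)}$. The integral of $g$ over that half is at most $Cw$. By balance, the integral over each half is at most $C_1w$ for some constant $C_1$.

Put $D=3C_1w$. If $D\le b$, then $g(\pm D)\le1/3$, since otherwise log-concavity would give $g>1/3$ on an interval of length $D$ within one half. Hence $g(m)\le3^{-|m|/D}$ for $D\le|m|\le b$. For $|m|\le\min(D,b)$ we have $g(m)\le e^{\sigma D}\le C$. ∎

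By (1) and (2), both $L_t$ and
$$g_t(m)=L_t(m)f(x_t+m)/f(x_t)$$
are log-concave, and $g_t$ is balanced. Let $\delta_t$ and $w_t$ be their respective widths, and write $Q_t=Q_{L_t}$. Each action increases $Q_t$, so $\delta_t$ is nonincreasing. By (B.2),
$$Q_t(d)\le Q_{g_t}(d)\le Q_t(d)+C\langle x_t\rangle d^2.\tag{B.4}$$

### Cutoffs

For $t\ge2$, put $y_t=a_{t-1}x_t$ and $\xi_t=\psi'(y_t)$. These measure how strongly agent $t$ leans toward her predecessor's action.

**Lemma 4.** *We always have $y_t\ge-b$ and $|y_{\tau_n}|\le C$. If $a_t=a_{t-1}$, then*
$$cf(y_t)\le\xi_{t+1}-\xi_t\le C.$$

**Proof.** Take $a_t=+1$. Since $g_t$ and $g_{t+1}$ are both balanced, their ratio is not strictly monotone. Its logarithmic derivative therefore vanishes at some $u\in[-b,b]$, which gives
$$\psi'(x_{t+1}+u)=\psi'(x_t+u)+\lambda(x_t+u)=\kappa(-x_t-u).\tag{B.5}$$
As $\kappa>0$, we get $y_{t+1}=x_{t+1}>-b$.

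If agent $t$ switches, then $-x_t=y_t\ge-b$. By (B.1) the right side of (B.5) is bounded. Since $\psi'$ is unbounded, $x_{t+1}\le C$. This bounds $y_{\tau_n}$ for $n\ge1$, and $y_{\tau_0}$ takes at most two values.

Suppose that agent $t$ does not switch, so that $x_t=y_t$, and let $\Delta=\xi_{t+1}-\xi_t$. By (B.5), $x_{t+1}>x_t$. By (B.2),
$$\psi'(x_{t+1}+m)-\psi'(x_t+m)\asymp\Delta\qquad(|m|\le b).$$
Hence $\Delta\le C\lambda(-2b)$. Also, since $\log F$ is increasing and concave, there is a constant $C_2$ with
$$\log\frac{g_{t+1}(m)}{g_t(m)}\ge-C_2\Delta m\quad(m>0),\qquad\log\frac{g_{t+1}(m)}{g_t(m)}\le\big(C_2\Delta-\lambda(y_t)\big)|m|\quad(m<0).$$

If $C_2\Delta\ge\lambda(y_t)/2$, the lower bound follows from $\lambda\ge f$. Otherwise, since $\lambda(y_t)|m|$ is bounded,
$$0=\int\operatorname{sgn}(m)(g_{t+1}-g_t)\,d\rho\ \ge\ -C_2\Delta\int_{m>0}m\,g_t\,d\rho+c\lambda(y_t)\int_{m<0}|m|\,g_t\,d\rho .$$
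Both integrals on the right are $\asymp w_t^2$, so $\Delta\ge c\lambda(y_t)\ge cf(y_t)$. ∎

We record three consequences. First, within any run and for any interval $I$ of length one,
$$\sum_{t:\ \xi_t\in I}f(y_t)\le C.\tag{B.6}$$
Indeed, every term except the last is bounded by a constant times an increment of $\xi_t$ inside $I$.

Second, agent $j$ adds at most $d^2\max_{|u|\le d}\chi(a_jx_j+u)$ to $Q_j(d)$. Here $a_jx_j=y_j$ unless she switches, in which case $a_jx_j=-y_j$. Suppose that $\tau_n\le t\le\tau_{n+1}$, $X\ge1$, and $\xi_j\le X$ for $\tau_n\le j<t$. Then (B.3) and (B.6) give
$$Q_t(d)-Q_{\tau_n}(d)\le Cd^2X^2e^{CdX}\qquad(0<d\le b).\tag{B.7}$$

Third, put $d_n=\delta_{\tau_n}$. Since $x_{\tau_n}$ is bounded, $|\log(g_{\tau_n}(m)/L_{\tau_n}(m))|\le C|m|$, and (B.4) gives $w_{\tau_n}\asymp d_n$. By Lemma 3,
$$1-C|m|/d_n\le L_{\tau_n}(m)\le Ce^{-c|m|/d_n}\qquad(|m|\le b).\tag{B.8}$$

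### Runs under Pure Noise

By Lemma 2, every $\tau_n$ is finite $\mathbb P_0$-almost surely. Let $X_n$ be the largest value of $\xi_t$ in run $n$.

**Lemma 5.** *There is a constant $p\in(0,1/2]$ such that, for all $n\geq0$ and $X\ge1$,*
$$\mathbb P_0[X_n\ge X\mid H_{\tau_n}]\le C\big(X^{-1}+d_n^{1-p}X^{-p}\big).$$

**Proof.** Fix $H_{\tau_n}$ with direction $+1$, and write $\delta=d_n$. Consider the sequence that continues with $+1$ forever. Along it $\xi_t\uparrow\infty$, by Lemma 4. Let $t(X)$ be the first $t\ge\tau_n$ with $\xi_t\ge X$. The probability to be bounded is
$$\Pi(X)=\prod_{\tau_n\le j<t(X)}F(x_j).$$

Choose a constant $B\ge1$ that exceeds $\psi'(b)$ and the upper bounds on $\xi_{\tau_n}$ and $\xi_{t+1}-\xi_t$ from Lemma 4. For $X\ge B$ we have $X\le\xi_{t(X)}\le2X$ and $x_{t(X)}\ge b$. Put $X_*=Bb/\delta\ge B$.

*Step 1: $\Pi(X)\le C/X$ for $1\le X\le X_*$.* We may assume $X\ge B$. The process $M_t=\int\operatorname{sgn}(m)L_t\,d\rho$ is a $\mathbb P_0$-martingale. Since $g_t$ is balanced,
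$$M_t=\int\operatorname{sgn}(m)\Big(\frac{f(x_t)}{f(x_t+m)}-1\Big)g_t(m)\,\rho(dm).\tag{B.9}$$
By Lemmas 3 and 4, $|M_{\tau_j}|\le Cd_j^2\le C\delta^2$ for $j=n,n+1$. Optional stopping at the bounded time $\min(t(X),\tau_{n+1})$ gives
$$\Pi(X)\,M_{t(X)}\le C\delta^2,$$
where $M_{t(X)}$ is evaluated on the continuing sequence.

At $t=t(X)$, (B.4) and (B.7) give $Q_{g_t}(d)\le d/\delta+Cd^2X^2e^{CdX}$ for $d\le\delta$. Since $X\delta\le Bb$, it follows that $w_t\ge c\delta$. Because $x_t\ge b$, the integrand in (B.9) is nonnegative. For $m>0$ it is at least $Xm\,g_t(m)$. Thus $M_t\ge cX\delta^2$, which proves the step.

*Step 2: there are constants $K>1$ and $\eta>0$ such that $\Pi(KX)\le e^{-\eta}\Pi(X)$ for $X\ge X_*$.* Let $D\ge1$ and $K\ge\max(4,D,D/b)$, to be chosen below. The constants $C$ in this step do not depend on them. Put
$$t=t(X),\qquad t'=t(KX),\qquad d=\frac D{KX}\le\delta,\qquad\Sigma=\sum_{t\le j<t'}F(-x_j).$$

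Apply (B.7) to the agents before $t$, apply (B.2) and (B.3) to the agents $t\le j<t'$, and then use (B.4). For $i\in\{t,t'\}$ we obtain
$$\begin{aligned}Q_{g_i}(d)&\le\frac d\delta+Cd^2X^2e^{CdX}+Cd^2(KX)^2e^{CdKX}\Sigma+CKXd^2\\&\le\frac{CD^2}K+CD^2e^{CD}\Sigma.\end{aligned}\tag{B.10}$$

Suppose that the last expression is at most $1$. Then $w_t,w_{t'}\ge d$, and Lemma 3 gives $|L_i'(0)-\xi_i|=|g_i'(0)|\le C/d$ for $i=t,t'$. By (B.2),
$$L_{t'}'(0)-L_t'(0)=\sum_{t\le j<t'}\lambda(x_j)\le CKX\Sigma.$$
On the other hand, $\xi_{t'}-\xi_t\ge KX/2$. Combining these bounds and dividing by $KX$ yields
$$\tfrac12\le C_3\Sigma+C_3/D$$
for a constant $C_3\ge1$.

Choose $D=4C_3$, and then $K$ so large that the term $CD^2/K$ in (B.10) is at most $1/2$. Either the term $CD^2e^{CD}\Sigma$ exceeds $1/2$, or the preceding inequality holds and gives $\Sigma\ge1/(4C_3)$. In both cases $\Sigma$ is at least a constant $\eta>0$. Since $\Pi(KX)\le e^{-\Sigma}\Pi(X)$, the step follows.

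Take $p=\min(1/2,\eta/\log K)$. Iterating Step 2 gives, for $X\ge X_*$,
$$\Pi(X)\le C\,\Pi(X_*)(X_*/X)^p\le C\delta^{1-p}X^{-p}.\qquad∎$$

**Lemma 6.** *For $n\ge0$, $\mathbb E_0[d_n^2]\le C/(n+1)^2$. For $n\ge1$ and $d>0$, $\mathbb P_0[d_n<d]\le C(nd)^p$.*

**Proof.** Summing over the possible histories $H_{\tau_n}$ gives
$$\mathbb P_m[S\ge n]=\mathbb E_0[L_{\tau_n}(m)].\tag{B.11}$$
Let $G_n=\mathbb P_I[S\ge n]$. By (B.8), $G_n\le C\,\mathbb E_0[d_n]$. Since $F(|m|)-\frac12\ge c|m|$ on $[-b,b]$, Lemma 1 and (B.8) give
$$G_n-G_{n+1}\ge c\,\mathbb E_0[d_n^2]\ge cG_n^2.$$
Thus $1/G_{n+1}-1/G_n\ge c$, so $G_n\le C/(n+1)$. As $d_n$ is nonincreasing,
$$\frac{n+1}2\,\mathbb E_0[d_n^2]\le\sum_{j=\lfloor n/2\rfloor}^n\mathbb E_0[d_j^2]\le CG_{\lfloor n/2\rfloor}\le\frac C{n+1}.$$
This proves the first claim.

For the second, we may assume $nd\le\min(1,b)$. By (B.7), Lemma 5 and the first claim,
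$$\mathbb E_0\min\{1,\ Q_{\tau_{j+1}}(d)-Q_{\tau_j}(d)\}\le Cd^2+Cd^2\int_1^{1/d}X\,\mathbb P_0[X_j\ge X]\,dX\le C\big(d+d^p(j+1)^{p-1}\big).$$
Also $Q_{\tau_0}(d)\le Cd^2$. Summing over $j<n$,
$$\mathbb P_0[d_n<d]=\mathbb P_0[Q_{\tau_n}(d)>1]\le\mathbb E_0\min\{1,Q_{\tau_n}(d)\}\le C(nd)^p.\qquad∎$$

### Completing the Proof

**Part (i).** Let $0<|m|\le b$. By (B.8), (B.11) and Lemma 6,
$$\mathbb P_m[S\ge n]\le\frac{C\,\mathbb E_0[d_n^2]}{m^2}\le\frac C{(n+1)^2m^2},$$
and, for $n\ge1$,
$$\mathbb P_m[S<n]\le\mathbb E_0\min\Big\{1,\frac{C|m|}{d_n}\Big\}=\int_0^1\mathbb P_0\Big[d_n<\frac{C|m|}u\Big]du\le C(n|m|)^p.$$
Take $m=\pm\omega$. Using $n+1=\lceil K/\omega\rceil$ in the first bound and $n=\lfloor1/(K\omega)\rfloor$ in the second gives the probability estimate. (If the latter $n$ is zero, the event is empty.) That estimate implies the lower bound on the mean. Summing $\min\{1,C/((n+1)\omega)^2\}$ over $n$ gives the upper bound.

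**Part (ii).** By part (i) and Lemma 2, $\mathbb P_{\omega'}$ is concentrated on the countably many sequences that are eventually $+1$. If such a sequence has $n$ switches, its probability under $\mathbb P_u$ is
$$\mathbb P_0[H_{\tau_n}]\;L_{\tau_n}(u)\prod_{t\ge\tau_n}F(x_t+u).$$
For $0<u\le b$, concavity and (B.8) give
$$(\log L_{\tau_n})'(u)\le\frac{\log L_{\tau_n}(u)}u\le\frac Cu .$$
Since $\xi_t$ is bounded below, (B.3) and (B.6) give
$$\sum_{t\ge\tau_n}\lambda(x_t+u)\le C\sum_{t\ge\tau_n}f(y_t)e^{-u\xi_t}\le\frac Cu .$$
So every finite truncation of the product has logarithmic derivative at most $C/u$. Integrate from $\omega$ to $\omega'$, pass to the limit, and sum over sequences. This gives $\mathbb P_{\omega'}[E]\le(\omega'/\omega)^C\mathbb P_\omega[E]$. The same holds for $-\omega'$ and $-\omega$, and averaging proves (ii).

**Part (iii).** By (ii),
$$\mathbb P[E\mid\omega]+\mathbb P[E^c\mid\omega']\ge(\omega/\omega')^C\big(\mathbb P[E\mid\omega']+\mathbb P[E^c\mid\omega']\big)=(\omega/\omega')^C.$$
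For the upper bound, take $E=\{S+1\le(\omega\omega')^{-1/2}\}$ and apply (i) with $K=(\omega'/\omega)^{1/2}$. ∎

## Appendix C. A Single Degree of Informativeness

Auxiliary notation in this appendix is independent of Appendix B. Put $U_t=L_t(\varepsilon)$, $V_t=L_t(-\varepsilon)$ and $r_t=\log(U_t/V_t)$. Then $\Lambda_t=(U_t+V_t)/2$, and (2) becomes
$$r_t=\psi(x_t+\varepsilon)-\psi(x_t-\varepsilon).$$

By symmetry it suffices to describe one step from $r\ge0$, where $x\ge0$. The action $-1$ has probability $p=F(-x)\le1/2$ under $\mathbb P_0$. Under $\mathbb P_\varepsilon$ and $\mathbb P_{-\varepsilon}$ it has probabilities $pe^{-\alpha}$ and $pe^\beta$, where
$$\alpha=\int_x^{x+\varepsilon}h,\qquad\beta=\int_{x-\varepsilon}^xh.$$
Since $h>\psi'$, we always have $\alpha+\beta>r$. By (B.1), which uses only regularity, $h-\psi'=(\log h)'$ is bounded on $[-1,\infty)$. Thus, for $\varepsilon\le1$ and uniformly in $r\ge0$,
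$$\beta\le\alpha\le e^{C\varepsilon}\beta,\qquad0<\alpha+\beta-r\le C\varepsilon.\tag{C.1}$$

The next lemma compares switching probabilities with increments of $r_t$, as in the proof of Proposition 2 of Huang (2024).

**Lemma 7.** *Let $R\ge1$ and $c_0>0$, and suppose that $\beta\ge c_0r$ whenever $r\ge R$. After any history with $r_t\ge R$, the $\mathbb P_0$-probability that some agent from $t$ on chooses $-1$ is at most $3e^{-c_0R}/(1-e^{-c_0})$.*

**Proof.** Follow the sequence that continues with $+1$. Each step raises $r$ by
$$\log\frac{1-pe^{-\alpha}}{1-pe^\beta}\ge pe^\beta-pe^{-\alpha}\ge\tfrac12pe^\beta.$$
Since $pe^\beta\le1$, the sum of $pe^\beta$ over the steps with $r\in[R+j,R+j+1)$ is at most $3$. The sum of $p$ over these steps is therefore at most $3e^{-c_0(R+j)}$. Sum over $j\ge0$. ∎

### Approximate Martingales

Fix $z\in(0,1)$. For $|v|\le1$ define
$$\varphi(v)=(1-v^2)^z+2zv\int_0^v(1-u^2)^{z-1}\,du.$$
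This function is even, positive and continuous on $[-1,1]$, and smooth in the interior. Its derivative is $\varphi'(v)=2z\int_0^v(1-u^2)^{z-1}du$. Hence
$$\varphi(v)-v\varphi'(v)=(1-v^2)^z,\qquad\varphi(v)=1+zv^2+O(v^4),\qquad\varphi(1)=\frac{\sqrt\pi\,\Gamma(z+1)}{\Gamma(z+\frac12)}.\tag{C.2}$$

For $U,V>0$, put
$$A=\frac{\sqrt U+\sqrt V}2,\qquad v=\frac{\sqrt U-\sqrt V}{\sqrt U+\sqrt V}=\tanh\frac r4,$$
$$\Phi(U,V)=A^{2z}\varphi(v),\qquad\Psi(U,V)=(UV)^{z/2}.$$
Both $\Phi$ and $\Psi$ are smooth, symmetric and homogeneous of degree $z$, and both equal $1$ at $(1,1)$. The Hessian of $\Psi$ is negative definite, because $z<1$. Since $\Lambda=(U+V)/2=A^2(1+v^2)$,
$$\Phi=\Lambda^z\,\frac{\varphi(v)}{(1+v^2)^z}.\tag{C.3}$$
Write $\Phi_t$ and $\Psi_t$ for the values at $(U_t,V_t)$.

**Lemma 8.** *For each $R>0$ there are numbers $\eta_\varepsilon$, tending to zero as $\varepsilon\to0$, such that for small $\varepsilon$ and whenever $|r_t|\le R$,*
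$$\big|\mathbb E_0[\Phi_{t+1}-\Phi_t\mid H_t]\big|\le\eta_\varepsilon\,\mathbb E_0[\Psi_t-\Psi_{t+1}\mid H_t].$$

**Proof.** By symmetry and homogeneity, take $r\in[0,R]$ and $A=1$. The current point is then $Y(v)=((1+v)^2,(1-v)^2)$. Put
$$J=\big(U(e^{-\alpha}-1),\ V(e^\beta-1)\big),\qquad k=\frac p{1-p}\le2p.$$
The next point is $Y+J$ with probability $p$, and $Y-kJ$ otherwise. The expected change of a smooth function $G$ is therefore
$$p\big[G(Y+J)-G(Y)-\nabla G(Y)\cdot J\big]+(1-p)\big[G(Y-kJ)-G(Y)+k\nabla G(Y)\cdot J\big].\tag{C.4}$$

By compactness, it suffices to show that the ratio of (C.4) for $\Phi$ to (C.4) for $\Psi$ tends to zero along every sequence with $\varepsilon\to0$ and $r\to r_*\in[0,R]$. By (C.1), along such a sequence $\alpha,\beta\to r_*/2$ and $\alpha/\beta\to1$.

*Case 1: $r_*>0$.* Since $r\le2\varepsilon\psi'(x+1)$, we have $x\to\infty$ and $p\to0$. With $v_*=\tanh(r_*/4)$,
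$$Y+J\to(1-v_*^2,\ 1-v_*^2),\qquad J\to-v_*Y'(v_*)\ne0.$$
Since $\Phi(Y(v))=\varphi(v)$, the first bracket in (C.4) for $G=\Phi$ tends to
$$(1-v_*^2)^z-\varphi(v_*)+v_*\varphi'(v_*),$$
which is zero by (C.2). The second bracket is $O(p^2)$.

*Case 2: $r_*=0$.* Now $Y\to(1,1)$, $J\to0$ and $J/|J|\to(-1,1)/\sqrt2$. On the line $U+V=2$, (C.2) and (C.3) give $\Phi=1+O(v^4)$. The second derivative of $\Phi$ at $(1,1)$ in the direction $(-1,1)$ is therefore zero. By Taylor's theorem, the two brackets are $o(|J|^2)$ and $o(k^2|J|^2)$.

In both cases (C.4) is $o(p|J|^2)$ for $G=\Phi$, and all three points eventually lie in a fixed compact convex subset of the open quadrant. For $G=\Psi$, the first bracket is thus at most $-c|J|^2$ for some $c>0$, and the second is nonpositive. The ratio tends to zero. ∎

**Proof of Theorem 3.** Fix $R\ge1$, and let $\sigma$ be the first $t$ with $|r_t|\ge R$. For fixed $\varepsilon$, cutoffs are bounded before $\sigma$. Until then, the action $+1$ has probability bounded away from zero and raises $r_t$ by an amount bounded away from zero. Hence $\sigma<\infty$ almost surely under $\mathbb P_0$.

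Summing Lemma 8 up to $t\wedge\sigma$ gives
$$\big|\mathbb E_0[\Phi_{t\wedge\sigma}]-1\big|\le\eta_\varepsilon\big(1-\mathbb E_0[\Psi_{t\wedge\sigma}]\big)\le\eta_\varepsilon.$$
By (C.3), $\Phi\le C\Lambda^z$. Since $\mathbb E_0[\Lambda_{t\wedge\sigma}]=1$ and $z<1$, the variables $\Phi_{t\wedge\sigma}$ are uniformly integrable. Therefore
$$\mathbb E_0\Big[\Lambda_\sigma^z\,\frac{\varphi(v_\sigma)}{(1+v_\sigma^2)^z}\Big]\to1\quad\text{as }\varepsilon\to0,\qquad\text{where }|v_\sigma|\ge\tanh\frac R4.\tag{C.5}$$

We next compare $\Lambda_\sigma$ with $\Lambda_\infty$. For small $\varepsilon$, (C.1) gives $\beta\ge r/3$. Suppose that $r_\sigma\ge R$; the other case is symmetric. By Lemma 7, all subsequent actions are $+1$ with conditional probability at least $1-Ce^{-R/3}$. On that event $U_t$ increases, so
$$\Lambda_\infty\ge U_\sigma/2\ge\Lambda_\sigma/(1+e^{-R}).$$
Also, $\Lambda_t^z$ is a nonnegative $\mathbb P_0$-supermartingale. Hence
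$$\frac{1-Ce^{-R/3}}{(1+e^{-R})^z}\,\mathbb E_0[\Lambda_\sigma^z]\le\mathbb E_0[\Lambda_\infty^z]\le\mathbb E_0[\Lambda_\sigma^z].\tag{C.6}$$

Let $\varepsilon\to0$ and then $R\to\infty$ in (C.5) and (C.6). Since $\varphi$ is continuous at $\pm1$,
$$\lim_{\varepsilon\to0}\mathbb E_0\big[(\Lambda_\infty/2)^z\big]=\frac1{\varphi(1)}=\frac{\Gamma(z+\frac12)}{\sqrt\pi\,\Gamma(z+1)}=\int_0^1\frac{u^z\,du}{\pi\sqrt{u(1-u)}}.$$

Because $\mathbb E_0[\Lambda_\infty]\le1$, the laws of $\Lambda_\infty/2$ are tight, and every limit point has these moments for all $z\in(0,1)$. Letting $z\downarrow0$ shows that a limit point has no atom at zero. A law on $(0,\infty)$ is determined by its Mellin transform on an open interval. So the arcsine law is the only limit point, which proves the claim under $\mathbb P_0$.

For a continuous, compactly supported $G$ on $[0,\infty)$, we have $\mathbb E_I[G(\Lambda_t)]=\mathbb E_0[\Lambda_tG(\Lambda_t)]$. By bounded convergence this also holds at $t=\infty$, with $G(\infty)=0$. So under $\mathbb P_I$ the law of $\Lambda_\infty/2$ converges vaguely to the measure with density $2u/(\pi\sqrt{u(1-u)})$. This measure has total mass one, so the convergence is in distribution.

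Finally, let $\gamma=1/2$. The observer's error probability is
$$\lim_{t\to\infty}\mathbb E\min\{q_t,1-q_t\}=\tfrac12\,\mathbb E_0\min\{1,\Lambda_\infty\}.$$
Twice an arcsine variable has the law of $1+\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$. Since $\mathbb E\min\{1,1+\cos\Theta\}=1-1/\pi$, the error tends to $\frac12-\frac1{2\pi}$. ∎

**Proof of Proposition 1.** Here $r=2\varepsilon x$ and $h(u)>\max(u,0)$. Since $F(-\varepsilon)\le\frac12e^{-\varepsilon^2/2}$, the action $a_1=+1$ gives $r_2\ge\varepsilon^2/2$. Whenever $r\ge\varepsilon^2/2$ we have $x\ge\varepsilon/4$, and so
$$\beta\ge\int_{x-\varepsilon/4}^xu\,du\ge\frac{\varepsilon x}8=\frac r{16}.$$
By Lemma 7 and symmetry, $\mathbb P_0[S=0]\to1$ as $\varepsilon\to\infty$.

Under $\mathbb P_I$, the first action is correct with probability $F(\varepsilon)\to1$. By (1), a correct run is at least as likely to last forever as the same run under $\mathbb P_0$. Thus both laws of the action sequence converge in total variation to the uniform law on the two constant sequences. The probability of a correct guess therefore tends to $1/2$. ∎

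## References

Arieli, I. and M. Mueller-Frank (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46.

Azéma, J. (1985): "Sur les fermés aléatoires," *Séminaire de Probabilités XIX*, Springer.

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Chen, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

Émery, M. (1989): "On the Azéma Martingales," *Séminaire de Probabilités XXIII*, Springer.

Hann-Caruthers, W., V. V. Martynov, and O. Tamuz (2018): "The Speed of Sequential Asymptotic Learning," *Journal of Economic Theory*, 173. Numbering follows arXiv:1707.02689.

Huang, W. (2024): "Learning about Informativeness," arXiv:2406.05299. Statements and numbering follow the revised version.

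Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92.

Rosenberg, D. and N. Vieille (2019): "On the Efficiency of Social Learning," *Econometrica*, 87.

Smith, L. and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.
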